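# A Short Convergence Proof for an Interior Point Algorithm for Variational Inequality Problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of the global linear convergence theorem of Fan and Yan for their combined homotopy algorithm. If the inverse Jacobians are bounded along the iterates, a telescoping sum shows that the iterates converge, and continuity of the Jacobian then yields full steps and a linear rate. Second derivatives of the homotopy are needed only to recover the explicit bound on the step length. The limit solves the variational inequality if the inverse bound holds on the whole β-cone neighborhood, as originally assumed, or if the constraints are affine, or if the line search also tests the signs of the multipliers. The first condition turns out to force the feasible set to be the whole space, and an example shows that a bound along the iterates alone does not suffice for this last conclusion.

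**Mathematics Subject Classifications:** 90C33, 90C30, 65H20

**Keywords:** variational inequality, combined homotopy, path following, global linear convergence

## 1 Introduction

Given $F:R^n\to R^n$ and a closed convex set $X\subset R^n$, the variational inequality problem (VIP) asks for $x^*\in X$ with

$$(x-x^*)^TF(x^*)\ge 0\quad\text{for all }x\in X. \tag{1}$$

Throughout, $F$ is $C^1$ and $X=\{x:g(x)\le0\}$, where $g_1,\dots,g_m$ are convex and $C^2$. We fix $x^{(0)}$ with $g(x^{(0)})<0$ and $y^{(0)}>0$, and put $c_i=y_i^{(0)}g_i(x^{(0)})<0$. Norms are Euclidean, and matrices carry the induced norm.

In 1999, Lin and Li [5] approached (1) through the combined homotopy

$$H(w,\mu)=\begin{pmatrix}(1-\mu)(F(x)+\nabla g(x)y)+\mu(x-x^{(0)})\\ Yg(x)-\mu c\end{pmatrix}, \tag{2}$$

where $w=(x,y)$, $Y=\operatorname{diag}(y)$ and $\nabla g=(\nabla g_1,\dots,\nabla g_m)$. Xu, Yu and Feng [8] extended the method to unbounded sets in 2005.

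In 2010, Fan and Yan [3] traced the zeros of $H$ by a Newton iteration modeled on [7] and confined to a β-cone neighborhood. Neighborhoods of this type appear in the work of Burke and Xu [1]. The main result of [3], Theorem 3, asserts global linear convergence to a solution of (1). Its proof, the only one we know, runs from Hessian bounds to a uniform step length, then to geometric decay of $\mu$, and finally to convergence of the iterates.

We reverse this order. Under the bound on the inverse Jacobians, each step is at most a constant times the decrease in $\mu$, so the iterates converge *whatever the step lengths are*. Everything else about the rate follows from one inequality satisfied by rejected steps. The idea of proving convergence first and examining the line search at the limit comes from Eisenstat and Walker's analysis of inexact Newton methods [2]; see [6, Theorem 1] for a continuous analogue. We use no theorem from these papers or from [3].

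One clause of the original theorem needs care. To identify the limit as a solution, [3] relies on its Lemma 1, which says that the neighborhood contains only interior points. That lemma is false whenever $X\ne R^n$. We nevertheless prove the clause under the original assumption that the inverse Jacobian is uniformly bounded on the neighborhood. As this assumption forces $X=R^n$, we also prove the clause with a bound only along the iterates, provided the constraints are affine or a sign test is added. Without some such proviso it is false.

Section 2 describes the algorithm and settles the question of signs. Section 3 contains the convergence proof, and Section 4 the counterexample.

## 2 Algorithm

Write $u=(x,y,\mu)$ and $G(u)=(H(u),\mu)$. For $0<\beta<\min_i|c_i|$, the β-cone neighborhood is

$$\mathcal N(\beta)=\{u:\ \|H(u)\|\le\beta\mu,\ 0<\mu\le1\}.$$

As observed in [3], its points satisfy $|y_ig_i(x)-\mu c_i|\le\beta\mu$, and therefore

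$$y_ig_i(x)<0\qquad(i=1,\dots,m). \tag{3}$$

So a point of $\mathcal N(\beta)$ with $y>0$ is interior, meaning that $y>0$ and $g(x)<0$. However, (3) also allows $y_i<0<g_i(x)$. The two lemmas of this section concern only this possibility and play no part in the proof of convergence or of the rate.

**Lemma 1** *If $X\neq R^n$, then $\mathcal N(\beta)$ contains points with $x\notin X$, and $G'$ does not have a uniformly bounded inverse on $\mathcal N(\beta)$.*

**Proof.** Let $p$ be a boundary point of $X$ nearest to $x^{(0)}$. Put $v=p-x^{(0)}\ne0$ and $I=\{i:g_i(p)=0\}\ne\emptyset$. For $i\in I$, the point $p$ maximizes $g_i$ on the ball of radius $\|v\|$ about $x^{(0)}$, so $\nabla g_i(p)=a_iv$ for some scalar $a_i$. Convexity gives $a_i\|v\|^2\ge-g_i(x^{(0)})>0$. For small $s>0$ set

$$x=p+sv,\qquad \mu=1-\frac{s\|v\|^2}{\sum_{i\in I}|c_i|},\qquad y_i=\frac{\mu c_i}{g_i(x)}\quad(i=1,\dots,m).$$

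For $i\in I$ we have $g_i(x)=sa_i\|v\|^2+o(s)$, so $x\notin X$ and $y_i\to-\infty$ as $s\to0$. The other $y_i$ stay bounded. It follows that $(1-\mu)\nabla g(x)y\to-v$. Thus the first block of $H(u)$ tends to zero, the second equals zero, and $u\in\mathcal N(\beta)$ for small $s$. Finally, $G'(u)$ maps the unbounded vector $(0,y,0)$ to the bounded vector $((1-\mu)\nabla g(x)y,\ \mu c,\ 0)$. ∎

We state the algorithm of [3] without its stopping test $\mu_k<\epsilon$, which only truncates the sequence.

**Algorithm 2.1**

*Step 0.* Choose $\alpha,\delta\in(0,1)$. Set $u_0=(x^{(0)},y^{(0)},1)\in\mathcal N(\beta)$ and $k=0$.

*Step 1 (Newton direction).* At $u_k=(w^{(k)},\mu_k)$, solve

$$G'(u_k)d_k=-\begin{pmatrix}H(u_k)\\ \alpha\mu_k\end{pmatrix}. \tag{4}$$

Equivalently, $H'(u_k)d_k=-H(u_k)$ and the last entry of $d_k$ is $-\alpha\mu_k$.

*Step 2 (Backtracking).* Let $\lambda_k$ be the first $\lambda$ among $1,\delta,\delta^2,\dots$ for which $u_k+\lambda d_k\in\mathcal N(\beta)$. Set $u_{k+1}=u_k+\lambda_kd_k$, increase $k$ by one, and return to Step 1.

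We also consider the variant with the **sign test**, in which Step 2 additionally requires the new $y$ to be positive. This costs $m$ comparisons per trial. By (3), it amounts to keeping only the interior points of $\mathcal N(\beta)$.

**Assumption A** *There is a constant $M$ such that, at every iterate, $G'(u_k)$ is invertible and $\|G'(u_k)^{-1}\|\le M$.*

**Remark 1** Assumptions 1 and 2 of [3] require invertibility and this bound on $\mathcal N(\beta)$. Theorem 3 there names only the first, but both its statement and its proof use a single constant $M$ from the second. Assumption A is therefore implied by the hypotheses of [3].

**Lemma 2** *Let $u=(x,y,\mu)$ be an iterate with direction $d=(\Delta x,\Delta y,-\alpha\mu)$, and let $(x^+,y^+,\mu^+)=u+\lambda d\in\mathcal N(\beta)$ with $0<\lambda\le1$. If $g_i$ is affine or $g_i(x)>0$, then $y_i^+$ and $y_i$ have the same sign.*

**Proof.** Row $n+i$ of (4) reads

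$$g_i(x)\Delta y_i+y_i\nabla g_i(x)^T\Delta x=-y_ig_i(x)+(1-\alpha)\mu c_i.$$

Under either hypothesis, $g_i(x^+)/g_i(x)\ge1+\lambda\nabla g_i(x)^T\Delta x/g_i(x)$. Hence

$$\frac{y_i^+}{y_i}+\frac{g_i(x^+)}{g_i(x)}\ge2-\lambda+\lambda(1-\alpha)\frac{\mu c_i}{y_ig_i(x)}>0.$$

The two ratios on the left have a positive product by (3), so both are positive. ∎

## 3 Global linear convergence

**Theorem 1** *Run Algorithm 2.1, with or without the sign test, under Assumption A. Then every line search terminates, and the following hold.*

(i) *For all $k$, $u_k\in\mathcal N(\beta)$ and $\mu_k=\prod_{j<k}(1-\alpha\lambda_j)$.*

(ii) *For all large $k$, $\lambda_k=1$. Hence $\hat\lambda=\inf_k\lambda_k>0$ and $\mu_k\le(1-\alpha\hat\lambda)^k$ for all $k$. If moreover $H$ is twice differentiable and every $\|\nabla^2H_i\|\le C$ on the segments $[u_k,u_k+d_k]$, then*

$$\hat\lambda\ge\delta\bar\lambda,\qquad \bar\lambda=\min\left\{1,\frac{2(1-\alpha)\beta}{C\sqrt{n+m}\,M^2(\alpha+\beta)^2}\right\}.$$

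(iii) *The sequence $w^{(k)}$ converges to a point $w^*=(x^*,y^*)$ with $H(w^*,0)=0$, and $\|w^{(k)}-w^*\|\le M(\alpha+\beta)\mu_k/\alpha$. The point $x^*$ solves (1) in each of these cases:*

- (a) *the bound of Assumption A holds on all of $\mathcal N(\beta)$, as in [3];*
- (b) *all $g_i$ are affine;*
- (c) *the sign test is used.*

**Proof.** Put $\kappa=M(\alpha+\beta)$. Since $\|H(u_k)\|\le\beta\mu_k$, equation (4) gives $\|d_k\|\le\kappa\mu_k$.

(i) Suppose that $\lambda\in(0,1]$ is rejected at $u_k$. Then $u_k+td_k\notin\mathcal N(\beta)$ for some $t\in(0,\lambda]$. Indeed, take $t=\lambda$ or, if the sign test fails, a $t$ at which some $y_i$ vanishes, and use (3). By (4), the linearization error of $H$ at this step is $R_k(t)=H(u_k+td_k)-(1-t)H(u_k)$, so

$$\|R_k(t)\|>(1-\alpha t)\beta\mu_k-(1-t)\beta\mu_k=(1-\alpha)\beta\,t\mu_k. \tag{5}$$

For fixed $k$ we have $R_k(t)=o(t)$, so all small $\lambda$ are accepted. Statement (i) now holds by construction.

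(ii) The bound

$$\|u_{k+1}-u_k\|\le\kappa\lambda_k\mu_k=\frac{\kappa}{\alpha}(\mu_k-\mu_{k+1}) \tag{6}$$

telescopes. Therefore $u_k$ converges to some $u^*$, and $\|u_k-u^*\|\le\kappa\mu_k/\alpha$.

Whenever $\lambda_k<1$, the value $\lambda_k/\delta$ was rejected, so (5) holds for some $t_k\le\lambda_k/\delta$. Suppose this happens infinitely often. Since $\|t_kd_k\|\le\|u_{k+1}-u_k\|/\delta\to0$, the segments $[u_k,u_k+t_kd_k]$ shrink to $u^*$. Continuity of $H'$ at $u^*$ gives

$$\|R_k(t_k)\|=o(t_k\|d_k\|)=o(t_k\mu_k),$$

contradicting (5). So $\lambda_k=1$ for all large $k$, and the linear rate follows from (i).

If $C$ is given, Taylor's formula yields $\|R_k(t_k)\|\le\frac12C\sqrt{n+m}\,(\kappa t_k\mu_k)^2$, as in [3]. With (5) and $\mu_k\le1$, this gives $\lambda_k\ge\delta t_k>\delta\bar\lambda$ whenever $\lambda_k<1$.

(iii) By (ii), $u^*=(w^*,0)$, and $\|H(u_k)\|\le\beta\mu_k$ gives $H(w^*,0)=0$. That is,

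$$F(x^*)=-\nabla g(x^*)y^*,\qquad y_i^*g_i(x^*)=0\quad(i=1,\dots,m).$$

In all three cases $y^{(k)}>0$ for every $k$. In (a), Lemma 1 gives $X=R^n$, and (3) applies. In (b) this is Lemma 2, and in (c) it is enforced. By (3), then, $y^*\ge0$ and $x^*\in X$. For $x\in X$, convexity gives

$$(x-x^*)^TF(x^*)\ge\sum_iy_i^*\big(g_i(x^*)-g_i(x)\big)=-\sum_iy_i^*g_i(x)\ge0.\qquad∎$$

**Remark 2** By (6), every segment $[u_k,u_k+d_k]$ lies in the ball of radius $\kappa/\alpha$ about $u_0$. So $C$ exists whenever $F$ is $C^2$ and $g$ is $C^3$. The proof in [3] applies a Hessian bound for bounded sets before the iterates are known to be bounded, and (6) removes this difficulty as well.

**Remark 3** In [3], $F$ is given only on an open set containing $X$, although the line search may evaluate it elsewhere. In cases (a)–(c), nothing is lost by extending $F$ to $R^n$ with a cutoff function equal to 1 near $X$. Lemma 1 uses $F$ only near $X$. In (b) and (c), trial points with $x\notin X$ are rejected whatever the extension is.

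## 4 A counterexample

The conclusion that $x^*$ solves (1) can fail outside cases (a)–(c). In the following example $F$ is linear and strongly monotone, and $G'$ is invertible on all of $\mathcal N(\beta)$. Its inverse is bounded both along the iterates and on the interior points of $\mathcal N(\beta)$.

**Example 4.1** Let $n=m=1$ and $F(x)=2x$. Let $g$ be the convolution of $\max\{-x-1,\,3x-2\}$ with a smooth even probability density supported in $[-\frac18,\frac18]$. Then $g$ is smooth and convex, and it equals that maximum outside $(\frac18,\frac38)$. So $X=[-1,\frac23]$, and the only solution of (1) is $0$.

Take $x^{(0)}=0$, $y^{(0)}=2$, $\alpha=\beta=\frac12$ and any $\delta$. Then

$$H_1=(2-\mu)x+(1-\mu)yg'(x),\qquad H_2=yg(x)+2\mu.$$

*The Jacobian.* We have

$$\det G'=g\,\big[2-\mu+(1-\mu)yg''\big]-(1-\mu)y(g')^2.$$

On $\mathcal N(\beta)$ we have $yg<0$. We also have $yg''\ge0$, because $g''$ vanishes wherever $g\ge0$. Hence

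$$|\det G'|\ge|g|+(1-\mu)|y|(g')^2>0\quad\text{on }\mathcal N(\beta).$$

*The iterates.* At $u_0=(0,2,1)$,

$$H'(u_0)=\begin{pmatrix}1&0&2\\-2&-1&2\end{pmatrix},\qquad d_0=(1,-3,-\tfrac12).$$

The point $u_0+d_0=(1,-1,\frac12)$ is an exact zero of $H$, so the algorithm without the sign test accepts it. By Lemma 2 and (3), $y^{(k)}<0<g(x^{(k)})$ for all $k\ge1$. Thus $|x^{(k)}|>\frac23$ for $k\ge1$, and **the iterates do not converge to the solution**.

*The inverse bound.* Every iterate lies in one of the following two parts of $\mathcal N(\beta)$.

- Suppose $y>0$. If $|x|>\frac12$, then $x$ and $yg'(x)$ have the same sign, so $|H_1|\ge|x|>\beta\mu$, which is impossible. Hence $|x|\le\frac12$ and $g\le-\frac12$. It follows that $y\le5$ and $|\det G'|\ge\frac12$.

- Suppose $y<0$ and $\mu\le\frac12$. Then $|x|>\frac23$ and $g'\in\{-1,3\}$, and $|H_1|\le\frac14$ gives
$$\tfrac34\le(1-\mu)|yg'|\le2|x|+\tfrac14.$$
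The left inequality yields $|\det G'|\ge\frac34$ and $|y|\ge\frac14$. Since $|y|g\le\frac54$, we get $g\le5$, so $x$ is bounded. The right inequality then bounds $y$.

On both parts $G'$ has bounded entries and a determinant bounded away from zero, so Assumption A holds. With the sign test, the iterates stay in the first part, and Theorem 1 gives linear convergence of $x^{(k)}$ to the solution $0$.

For a later use of the β-cone technique in convex programming, see [4]; Example 4.1 concerns only the algorithm of [3].
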